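# A Sharp Threshold for Estimating the Proportion of Nonzero Normal Means under Known Covariance Dependence with a Restricted Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive false discovery procedures require an estimate of the proportion of false null hypotheses. We estimate it from one normal vector in $\mathbb R^m$ with variances at most one and known covariance matrix $\Sigma$. We assume that the quadratic form of $(I+\Sigma/\Lambda)^{-1}$ is bounded below by a fixed positive constant on $2\alpha m$-sparse unit vectors, where $\Lambda\ge1$ and $\alpha<1/2$ is fixed. No spectral gap or small residual variance is needed. The mean vector has between $s_0\le\alpha m/2$ and $\alpha m$ nonzero entries, located arbitrarily and of magnitude at least $a\in(0,1]$. We construct an estimator, tuned to these parameters, that is uniformly consistent in ratio whenever $a^2\ln\{1+s_0^2/(m\Lambda)\}\to\infty$. If this fails, there are admissible covariance matrices for which no estimator is uniformly consistent. For $\Lambda=1$, which covers equicorrelation, the threshold is the same as under independence.

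## 1 Introduction

Genomic and imaging studies test many hypotheses with statistics that share common sources of variation. Knowing the proportion of false nulls allows a false discovery rate procedure to gain power (Benjamini et al., 2006), but common variation can resemble signal. Earlier work on this problem for normal means falls into three groups.

1. **Fourier methods under independence or weak dependence.** Jin (2008) and Jin and Cai (2007) use the empirical characteristic function, which can count means that tend to zero. Carpentier and Verzelen (2019) obtain minimax separation rates for testing sparsity under independence. Chen (2014) allows an average absolute correlation that decays polynomially. These results exclude equicorrelation.

2. **Tail methods under arbitrary dependence.** Jeng (2023) proves consistency when the proportion vanishes and the signals diverge. Bai and Jeng (2025) add a factor adjustment for signals of order $\sqrt{\ln m}$. When the factors are estimated, they also restrict their number and loadings.

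3. **Methods that remove a common component.** Kotekal and Gao (2024) estimate a common shift by Fourier methods when fewer than half of the means are nonzero. The closest work is Theorem 3 of Chen and Doerge (2012), which asserts uniform consistency under strong dependence for signals of size $\ln\ln m/\sqrt{2\ln m}$. It requires residual variances of order $O(1/\ln m)$, residual correlations bounded away from one, and six regularity conditions, one of irrepresentable type. Its authors note that its hypotheses fail in their own simulations.

These results do not determine when weak signals can be counted under strong dependence with nonvanishing residual noise. To study this, let $Z\sim N(\mu,\Sigma)$ in $\mathbb R^m$, with $\Sigma$ known and $\Sigma_{ii}\le1$. Write $S=\{i:\mu_i\ne0\}$, $s=|S|$ and $\pi=s/m$. Fix $\alpha\in(0,1/2)$ and $\kappa\in(0,1/2]$. The numbers $a\in(0,1]$ and $\Lambda\ge1$ and the integer $1\le s_0\le\alpha m/2$ may depend on $m$. Define
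$$\Theta_m(a,s_0)=\{\mu:\ s_0\le s\le\alpha m,\ \ |\mu_i|\ge a\text{ for }i\in S\}.$$
An estimator is *uniformly consistent* if $\sup_{\Theta_m}\mathbb E\min\{1,|\hat\pi/\pi-1|\}\to0$. Our only further assumption is the following.

**Condition 1.** $x'(I+\Sigma/\Lambda)^{-1}x\ge\kappa\|x\|^2$ whenever $\|x\|_0\le2\alpha m$.

This prevents the difference of two admissible mean vectors from lying almost entirely in the eigenspaces with eigenvalues much larger than $\Lambda$. It is a lower restricted isometry condition in the spirit of Candès and Tao (2005). Wang et al. (2017) give a related identifiability condition for confounded tests.

We prove that uniform consistency is attainable for all covariance sequences satisfying Condition 1 if and only if
$$W:=a^2\ln(1+N)\to\infty,\qquad N:=\frac{s_0^2}{m\Lambda}.\tag{1}$$
Both covariance structures simulated by Chen and Doerge satisfy Condition 1 with $\Lambda=1$, for every $\alpha<1/2$.

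The construction has three steps. First, we cut the principal factor approximation of Fan et al. (2012) at a random level, so that a maximal inequality can replace a spectral gap. Second, we show that deconvolution at this level does not inflate the variance of linear statistics exponentially. Third, we combine a profiled version of Jin's estimator, suited to large $\pi$, with a cross product of two sign estimates, suited to small $\pi$. Proofs are in Appendix A.

## 2 Principal Factor Approximation at a Random Level

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The restriction of a vector $f$ to an index set $E$ is $f_E$. Constants $C$ depend only on $(\alpha,\kappa)$. Set
$$\varepsilon=W^{-1/8},\qquad\tau_*=\varepsilon a,\qquad\delta=\varepsilon^6a^2.$$
In Sections 2–4 we assume Condition 1, $\mu\in\Theta_m(a,s_0)$, and $\varepsilon\le\varepsilon_0$ for a sufficiently small $\varepsilon_0(\alpha,\kappa)$.

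Let $\Sigma=\sum_l\lambda_l\gamma_l\gamma_l'$ be the spectral decomposition, and let $L_0=2\Lambda/\kappa$. For $j\in\mathbb Z$, let $\Sigma^{(j)}$ be the part of this sum with $L_0e^{j-1}<\lambda_l\le L_0e^j$. Independently of $Z$, draw $\ell$ uniformly from $\{1,\dots,\ell_{\max}\}$, where $\ell_{\max}=\lfloor\frac12\ln(1+N)\rfloor$, and put $L=L_0e^\ell$.

Let $F=\operatorname{span}\{\gamma_l:\lambda_l>L\}$, and let $P$ be the orthogonal projector onto $F$. Given $\ell$,
$$Z=\mu+\eta+v,\qquad\eta=P(Z-\mu),\qquad v\sim N(0,A),\quad A=(I-P)\Sigma.$$
The major vector $\eta$ and the minor vector $v$ are independent. Define $k_*=\sum_{\lambda_l>L}\{1+\ln(\lambda_l/L)\}$ and
$$G=\Big\{i:\ \sum_{j\in\mathcal I}\Sigma^{(j)}_{ii}\le\delta|\mathcal I|\ \text{ for every finite integer interval }\mathcal I\ni\ell\Big\}.$$

**Lemma 1.** *For every $\ell$ we have $L\le C\Lambda\sqrt N\le C\delta m$, and $LP_{ii}\le5\delta$ for $i\in G$. Moreover,*
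$$\|f_{E^c}\|^2\ge\tfrac\kappa2\|f\|^2\qquad\text{for }f\in F,\ |E|\le2\alpha m.\tag{2}$$
*With probability at least $1-21\varepsilon$,*
$$|G^c|\le\varepsilon m,\qquad|S\setminus G|\le\varepsilon s,\qquad Lk_*\le\delta m.\tag{3}$$

Sections 3 and 4 are conditional on a value of $\ell$ for which (3) holds.

## 3 Concentration of Deconvolved Phases

Write $v=\sum_{r\ge0}v^{[r]}$ with independent $v^{[r]}\sim N(0,\Sigma^{(\ell-r)})$. Only finitely many terms are nonzero. Let $\mathbb E_r$ denote expectation with $v^{[0]},\dots,v^{[r]}$ held at arbitrary fixed values, and let $\mathbb E_{-1}=\mathbb E$. Define
$$\chi_i(t)=\exp(\mathrm itv_i+t^2A_{ii}/2),$$
so that $\mathbb E\chi_i(t)=1$. We call $X$ *sub-Gaussian with proxy $V$* if $\mathbb Ee^{uX}\le e^{u^2V/2}$ for all real $u$. The entrywise product is denoted by $\circ$.

**Theorem 1.** *Let $t^2\delta\le1/2$ and $r\ge-1$, and let $c\in\mathbb C^m$ be supported on $G$. Put $X=\operatorname{Re}[c\circ\{\chi(t)-\mathbb E_r\chi(t)\}]$. Then:*

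1. *$|\mathbb E_r\chi_i(t)|\le e^{(r+1)/4}$ for $i\in G$;*
2. *under $\mathbb E_r$, the sum $\sum_iX_i$ is sub-Gaussian with proxy $5t^2L\|c\|^2$;*
3. *$\mathbb E_r\|PX\|^2\le25t^2\delta\|c\|^2$.*

Although $|\chi_i(t)|=e^{t^2A_{ii}/2}$, no such factor appears in these bounds. The proof uses the scale-by-scale martingale of multiplicative chaos (Kahane, 1985; see Junnila et al., 2020, for imaginary chaos).

## 4 Two Estimators of the Proportion

Let $\omega(\zeta)=(1-|\zeta|)_+$ be the triangular density used by Jin (2008). Set
$$K(x)=\int\omega(\zeta)\cos(\zeta x)\,d\zeta=\frac{\sin^2(x/2)}{(x/2)^2},\qquad\Psi(x)=\int_0^xK(y)\,dy.$$
Then $0\le K(x)\le\min(1,4/x^2)$, and $K\ge1/2$ on $[-1,1]$. The function $\Psi$ is odd, increasing and 1-Lipschitz. Its limit at infinity is $\Psi_\infty=3.14\ldots$, and $|\Psi(x)-\Psi_\infty\operatorname{sgn}x|\le4/|x|$.

### 4.1 Profiled Phase Function

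Define
$$\mathcal H=\Big\{h\in F:\sum_{\lambda_l>L}\frac{(\gamma_l'h)^2}{\lambda_l}\le\frac{m\tau_*^2}L\Big\},$$
$$\varphi_m(h)=1-\frac1m\sum_{i\in G}\int\omega(\zeta)\,e^{\zeta^2A_{ii}/(2\tau_*^2)}\cos\frac{\zeta(Z_i-h_i)}{\tau_*}\,d\zeta,\qquad\hat\pi_1=\min_{h\in\mathcal H}\varphi_m(h).$$

**Theorem 2.** *Under the standing assumptions and (3), $\mathbb E\min\{1,|\hat\pi_1-\pi|\}\le C\varepsilon$.*

### 4.2 Cross Product of Sign Estimates

An absolute error bound is insufficient when $\pi$ is small. For $\tau,\sigma>0$, define maps on $\mathbb R^m$ by
$$\psi_\tau(x)_i=1_{\{i\in G\}}\,\tau\Psi(x_i/\tau),$$
$$\hat\psi_{\tau,\sigma}(y)_i=1_{\{i\in G\}}\int\omega(\zeta)\,e^{t^2\sigma^2A_{ii}/2}\,\frac{\sin(ty_i)}t\,d\zeta,\qquad t=\zeta/\tau.$$
Both maps are odd, and $\mathbb E\hat\psi_{\tau,\sigma}(x+\sigma v)=\psi_\tau(x)$.

Put $q=1-\kappa/16$, $\tau_j=\varepsilon^2aq^{-j}$ and $\sigma_j=2(j+1)$. Let $J$ be the least integer with $\tau_J\ge\sqrt m/\varepsilon$.

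We create copies of the data by Gaussian randomization, also called data fission (Leiner et al., 2025). For $p\in\{1,2\}$ and $0\le j\le J$, draw centered jointly normal vectors $u_{pj}$, independently of $Z$, with
$$\operatorname{cov}(u_{pj},u_{p'j'})=\big(1_{\{(p,j)=(p',j')\}}-\sigma_j^{-1}\sigma_{j'}^{-1}\big)A.$$
This is a valid covariance because $2\sum_j\sigma_j^{-2}<1$. Then
$$Y_{pj}:=Z+\sigma_ju_{pj}=\mu+\eta+\sigma_jv_{pj},$$
where the $v_{pj}=v/\sigma_j+u_{pj}$ are i.i.d. $N(0,A)$ and independent of $\eta$.

For each $p$, start from $h_{pJ}=0$ and compute
$$h_{p,j-1}=h_{pj}+P\hat\psi_{\tau_j,\sigma_j}(Y_{pj}-h_{pj}),\qquad j=J,\dots,1.\tag{4}$$
Geometrically decreasing thresholds are familiar from iterative sparse regression (e.g., Ndaoud, 2020). Finally, set
$$U_p=\frac{\hat\psi_{\tau_*,2}(Y_{p0}-h_{p0})}{\tau_*\Psi_\infty},\qquad\hat\pi_2=\frac{U_1'U_2}m.$$
Each $U_p$ estimates $\operatorname{sgn}\mu$. Oddness ensures that the error (4) would make in the absence of signals creates no bias at the null coordinates.

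**Theorem 3.** *Let $c_0=\alpha\kappa^2/(2\cdot112^2)$. Under the standing assumptions and (3), if $\pi\le c_0$, then $\mathbb E\min\{1,|\hat\pi_2/\pi-1|\}\le C\varepsilon$.*

## 5 Consistency of the Combined Estimator

Let $\tilde\pi=\hat\pi_1$ if $\hat\pi_1>c_0/2$, and let $\tilde\pi=\hat\pi_2$ otherwise. Let $\hat\pi$ be the lower conditional median of $\tilde\pi$ given $Z$. If $\varepsilon>\varepsilon_0$, set $\hat\pi=0$. Thus $\hat\pi$ is a nonrandomized function of $Z$ and $(\Sigma,a,s_0,\Lambda,\alpha,\kappa)$. Our main result is the following.

**Theorem 4.** *If $\Sigma_{ii}\le1$ for all $i$ and Condition 1 holds, then*
$$\sup_{\mu\in\Theta_m(a,s_0)}\mathbb E\min\Big\{1,\Big|\frac{\hat\pi}\pi-1\Big|\Big\}\le C(\alpha,\kappa)\Big[a^2\ln\Big(1+\frac{s_0^2}{m\Lambda}\Big)\Big]^{-1/8}.$$

The next theorem shows that (1), the sparsity level $2\alpha m$, and the fixed lower bound $\kappa$ are each needed.

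**Theorem 5.** *Fix $\alpha\in(0,1/2)$.*

(a) *If $W\not\to\infty$, there are positive definite correlation matrices with $\|\Sigma_m\|\le\Lambda$, hence satisfying Condition 1, for which no estimator is uniformly consistent on $\Theta_m(a,s_0)$. If $a^2\ln(1+s_0^2/m)\not\to\infty$, the same impossibility holds for every sequence $\Sigma_m$ whose eigenvalues are bounded away from zero.*

(b) *For every $\beta<2\alpha$, there are $\kappa>0$ and correlation matrices with two properties. For large $m$, the inequality in Condition 1 holds with $\Lambda=1$ for all $\beta m$-sparse $x$. No estimator is uniformly consistent on $\Theta_m(1,\lfloor\alpha m/2\rfloor)$.*

(c) *For every positive sequence $\kappa_m\to0$, there are correlation matrices and $a_m\le1$ with $a_m\sqrt{\ln m}\to\infty$ having two properties. For large $m$, Condition 1 holds with $\Lambda=1$ and $\kappa=\kappa_m$. No estimator is uniformly consistent on $\Theta_m(a_m,\lfloor\alpha m/2\rfloor)$.*

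Taking $s_0=\lceil m^\gamma\rceil$ in Theorems 4 and 5(a) gives the result in the parametrization of Chen and Doerge.

**Corollary 1.** *Suppose that $\Sigma_{ii}\le1$, that Condition 1 holds with $\Lambda=m^\theta$ for some $\theta\in[0,1)$, and that $(1+\theta)/2<\gamma<1$. For $a_m\le1$, the estimator $\hat\pi$ is uniformly consistent on*
$$\{\mu:\ m^{\gamma-1}\le\pi\le\alpha,\ \min_{i\in S}|\mu_i|\ge a_m\}$$
*whenever $a_m\sqrt{\ln m}\to\infty$. If the eigenvalues of $\Sigma_m$ are bounded away from zero, this requirement is necessary for every estimator.*

The factor $\ln\ln m$ in the earlier signal bound can therefore be replaced by any divergent sequence. No upper bound on the means is needed.

## 6 Examples and Implementation

The following criterion makes Condition 1 easy to check.

**Lemma 2.** *Suppose $\Sigma\preceq\Lambda I+\Sigma_1$ with $\Sigma_1\succeq0$. Suppose also that $\|f_{E^c}\|^2\ge2\kappa\|f\|^2$ for all $f\in\operatorname{range}\Sigma_1$ and $|E|\le\beta m$. Then the inequality in Condition 1 holds for all $\beta m$-sparse $x$.*

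It covers the following cases, always with $\Sigma_{ii}\le1$.

1. **Weak dependence.** If $\|\Sigma\|\le\Lambda$, take $\Sigma_1=0$ and $\kappa=1/2$.

2. **The simulations of Chen and Doerge.** Their equicorrelation and two-component long-range matrices both satisfy $\Sigma\preceq I+bb'$ with $1/2\le b_i^2\le1$. Take $\Lambda=1$ and $\kappa=(1-2\alpha)/4$.

3. **Proportionally many factors.** Let $\Sigma\preceq\Lambda I+BDB'$, where $D\succeq0$ is arbitrary and $B$ is an $m\times k$ standard Gaussian matrix. Put $t=(1-2\alpha)/4$. Slabs in $\mathbb R^k$ have VC dimension $O(k)$. So if $k\le c(\alpha)m$ with $c(\alpha)$ small, then with probability tending to one, $\|B\|\le3\sqrt m$ and every unit vector $w$ has at most $2tm$ indices with $|(Bw)_i|\le t$. On this event, $\|(Bw)_{E^c}\|^2\ge2t^3m$ for $|E|\le2\alpha m$, and Condition 1 holds with $\kappa=t^3/9$.

Computing $\hat\pi_2$ takes a spectral decomposition and $O(\ln m)$ steps, each consisting of matrix products and one-dimensional integrals. Computing $\hat\pi_1$ requires a nonconvex minimization in dimension $\dim F$, for which we give no efficient algorithm. The median step is optional, since $\tilde\pi$ also obeys the bound of Theorem 4.

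## 7 Conclusion and Discussion

For known covariance matrices satisfying Condition 1, (1) is the exact criterion for uniform consistency over the class. The proof never needs the individual principal factors to be estimated consistently. This addresses the question with which Chen and Doerge close their paper.

Several limitations remain. The estimator is tuned to the parameter class, and we do not claim that the exponent $1/8$ is optimal. The constants are large, and we have not studied numerical performance. The theorem of Chen and Doerge also allows $\gamma\le1/2$ under its vanishing-noise hypotheses. We do not cover that regime, and Theorem 5(a) shows that it is unattainable when the eigenvalues stay away from zero.

## A Technical Proofs

### A.1 Standard Tools and Proofs of Lemmas 1 and 2

We use two results from Boucheron et al. (2013, Theorem 5.5 and Corollary 13.2).

- **Gaussian concentration.** If $X\sim N(0,\Gamma)$ and $g$ is $M$-Lipschitz, then $g(X)-\mathbb Eg(X)$ is sub-Gaussian with proxy $M^2\|\Gamma\|$.
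- **Dudley's inequality.** If a continuous process on a compact metric space $(T,d)$ has sub-Gaussian increments with proxy $d^2$, then $\mathbb E\sup_h|X(h)-X(h_0)|\le C\int_0^{\operatorname{diam}T}\sqrt{\ln\mathcal N(u)}\,du$. Here $\mathcal N(u)$ is the covering number at radius $u$.

A proxy bounds the variance. By Jensen's inequality, a common proxy is preserved under averaging.

*Proof of Lemma 1.* We have $L\le L_0\sqrt{1+N}\le C\Lambda\sqrt N\le Cm/\sqrt N$. Also $\delta=\varepsilon^{-2}/\ln(1+N)\ge N^{-1/2}$. For $i\in G$,
$$LP_{ii}\le\sum_{r\ge1}e^{1-r}\Sigma_{ii}^{(\ell+r)}\le\delta\sum_{r\ge1}(r+1)e^{1-r}\le5\delta.$$

Let $|E|\le2\alpha m$, and let $I_E$ be the coordinate projector. For $x$ supported on $E$, Condition 1 gives
$$\kappa\|x\|^2\le\|(I-P)x\|^2+(\Lambda/L)\|x\|^2.$$
Since $\Lambda/L\le\kappa/2$, we get $\|I_EP\|^2=\|PI_E\|^2\le1-\kappa/2$. This is (2).

For (3) we use the Hardy–Littlewood covering argument. Fix $i$. The levels for which $i\notin G$ are covered by finitely many intervals $\mathcal I$ with $\sum_{j\in\mathcal I}\Sigma^{(j)}_{ii}>\delta|\mathcal I|$. In a minimal subcover, each integer lies in at most two intervals. Since $\sum_j\Sigma_{ii}^{(j)}\le1$, there are at most $2/\delta$ such levels. As $\delta\ell_{\max}\ge\varepsilon^{-2}/3$, it follows that $\Pr(i\notin G)\le6\varepsilon^2$.

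The function $(1+x)e^{-x}$ decreases on $[0,\infty)$, so
$$\mathbb E(Lk_*)\le\ell_{\max}^{-1}\sum_l\lambda_l\sum_{r\ge0}(1+r)e^{-r}\le3m/\ell_{\max}\le9\varepsilon^2\delta m.$$
By Markov's inequality, (3) fails with probability at most $6\varepsilon+6\varepsilon+9\varepsilon^2$. ∎

*Proof of Lemma 2.* Let $P_1$ project onto the range of $\Sigma_1$. Then
$$(I+\Sigma/\Lambda)^{-1}\succeq(2I+\Sigma_1/\Lambda)^{-1}\succeq(I-P_1)/2.$$
The claim follows from $\|P_1I_E\|^2=\|I_EP_1\|^2\le1-2\kappa$. ∎

### A.2 Proof of Concentration of Deconvolved Phases (Theorem 1)

Put $d_{ir}=\sum_{j=0}^r\Sigma_{ii}^{(\ell-j)}$, which is at most $\delta(r+1)$ for $i\in G$. Then
$$\mathbb E_r\chi_i(t)=\exp\Big(\mathrm it\sum_{j=0}^rv_i^{[j]}+t^2d_{ir}/2\Big),$$
which proves part 1.

For $j\ge r$, the variables $M_j=\operatorname{Re}\sum_ic_i\mathbb E_j\chi_i(t)$ form a martingale. As a function of $v^{[j]}$, $M_j$ is Lipschitz with constant $|t|e^{(j+1)/4}\|c\|$, whatever the earlier values are. Also $\|\Sigma^{(\ell-j)}\|\le Le^{-j}$. By Gaussian concentration, $M_j-M_{j-1}$ is conditionally sub-Gaussian with proxy $t^2L\|c\|^2e^{(1-j)/2}$. Proxies add along a martingale, and
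$$\sum_{j\ge0}e^{(1-j)/2}<5.\tag{5}$$
This proves part 2.

Apply part 2 with coefficients $(P_{li}c_i)_i$ and sum over $l$. Since $\sum_lP_{li}^2=P_{ii}$, Lemma 1 gives
$$\mathbb E_r\|PX\|^2\le5t^2L\sum_iP_{ii}|c_i|^2\le25t^2\delta\|c\|^2.\qquad∎$$

### A.3 Proof of the Bound for the Profiled Phase Function (Theorem 2)

By Markov's inequality, $\Pr(\eta\notin\mathcal H)\le Lk_*/(m\tau_*^2)\le\varepsilon^4$. Fix $\eta\in\mathcal H$. The conditional mean of $\varphi_m(h)$ is
$$\varphi(h)=1-\frac1m\sum_{i\in G}K\big((\mu_i+\eta_i-h_i)/\tau_*\big).$$

**Bias.** By (3), $\varphi(\eta)\le\pi+\varepsilon$. For any $h\in F$, put $f=\eta-h$ and $T=\{i:|\mu_i+f_i|\le a\sqrt\varepsilon\}$. Outside $T$ the kernel is at most $4\varepsilon$, so
$$\varphi(h)\ge1-|T|/m-4\varepsilon.$$
Suppose $|T|>m-s$. Then $E=S\cup T^c$ has at most $2s\le2\alpha m$ elements, and $|f_i|\le a\sqrt\varepsilon$ outside $E$. By (2), $\|f\|^2\le2m\varepsilon a^2/\kappa$. Since $|f_i|\ge a/2$ on $T\cap S$, we obtain $|T\cap S|\le8\varepsilon m/\kappa$.

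Thus $|T|\le m-s+C\varepsilon m$ in all cases, and $|\min_{\mathcal H}\varphi-\pi|\le C\varepsilon$.

**Fluctuation.** Let $X=m(\varphi-\varphi_m)$ and $D=\sqrt{5Lm}/\tau_*$. With $t=\zeta/\tau_*$,
$$X(h)=\int\omega(\zeta)\operatorname{Re}\sum_{i\in G}e^{\mathrm it(\mu_i+\eta_i-h_i)}\{\chi_i(t)-1\}\,d\zeta.$$
Here $t^2\delta\le\varepsilon^4$. By Theorem 1, $X(0)$ has proxy $D^2$, and $X(h)-X(\tilde h)$ has proxy $d(h,\tilde h)^2$, where
$$d(h,\tilde h)=D\min\{2,\ \|h-\tilde h\|/(\tau_*\sqrt m)\}.$$

The ellipsoid $\mathcal H$ has semiaxes $\tau_*\sqrt{m\lambda_l/L}\ge\tau_*\sqrt m$. For $u\le1$, take a maximal $u\tau_*\sqrt m$-separated subset of $\mathcal H$. The balls in $F$ of half that radius around its points are disjoint and lie in $\frac32\mathcal H$. Comparing volumes gives
$$\ln\mathcal N(Du)\le\sum_{\lambda_l>L}\ln\big(3\sqrt{\lambda_l/L}\,/u\big)\le k_*\ln(3/u).$$
Dudley's inequality, Lemma 1 and (3) now yield
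$$\mathbb E\sup_{\mathcal H}|X|\le CD\sqrt{1+k_*}\le Cm\sqrt\delta/\tau_*=C\varepsilon^2m.$$
Together with the bias bound, this proves the theorem. ∎

### A.4 Proof of the Bound for the Cross Product (Theorem 3)

We first bound the noise in one step of (4).

**Lemma 3.** *Let $\rho=\sigma\sqrt\delta/\tau\le1/\sqrt2$, and put $\xi(x)=\hat\psi_{\tau,\sigma}(x+\sigma v)-\psi_\tau(x)$. For fixed $x,y,w\in\mathbb R^m$ and 1-Lipschitz $g:\mathbb R^m\to\mathbb R$,*
$$\mathbb E\|P\xi(x)\|^2\le25\rho^2\tau^2m,\qquad\operatorname{var}\{w'\xi(x)\}\le5\sigma^2L\|w\|^2,\tag{6}$$
$$\mathbb E\|P\{\xi(x)-\xi(y)\}\|^2\le25\rho^2\sum_i\min\{4\tau^2,(x_i-y_i)^2\},\tag{7}$$
$$\operatorname{var}\,g\big(P\hat\psi_{\tau,\sigma}(x+\sigma v)\big)\le125\sigma^2L.\tag{8}$$

*Proof.* With $t=\zeta/\tau$ and $c^x_i=1_{\{i\in G\}}e^{\mathrm itx_i}/(\mathrm it)$, we have
$$\hat\psi_{\tau,\sigma}(x+\sigma v)=\int\omega(\zeta)\operatorname{Re}\{c^x\circ\chi(\sigma t)\}\,d\zeta.$$
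Apply Theorem 1 with $r=-1$ at frequency $\sigma t$ to the coefficients $c^x$, $w\circ c^x$ and $c^x-c^y$. Integrating by Jensen's inequality gives (6) and (7), because
$$t^2|c_i^x|^2\le1,\qquad t^2|c^x_i-c^y_i|^2\le\min\{4,(x_i-y_i)^2/\tau^2\}.$$

We also have $\|c^x-c^y\|\le\|x-y\|$. Parts 1 and 3 of Theorem 1 therefore give, for every $r\ge0$,
$$\big[\mathbb E_r\|P\{\hat\psi_{\tau,\sigma}(x+\sigma v)-\hat\psi_{\tau,\sigma}(y+\sigma v)\}\|^2\big]^{1/2}\le(e^{(r+1)/4}+5\rho)\|x-y\|.$$
The factor on the right is at most $5e^{(r+1)/4}$. Changing $v^{[r]}$ by $u$ is the same as changing $x$ by $\sigma u$. Hence $\mathbb E_r\,g(P\hat\psi_{\tau,\sigma}(x+\sigma v))$ is $5\sigma e^{(r+1)/4}$-Lipschitz in $v^{[r]}$. The $r$th increment of this martingale has variance at most $25\sigma^2Le^{(1-r)/2}$. Summing with (5) proves (8). ∎

Since $\mathbb E\|\eta\|^2\le m$, we have $\Pr(\|\eta\|>\tau_J)\le\varepsilon^2$. For the rest of the proof, fix $\eta$ with $\|\eta\|\le\tau_J$. The two runs are then independent and identically distributed, so we drop the index $p$.

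Let $\xi_j$ be the noise of Lemma 3 for $(\tau_j,\sigma_j,v_j)$. Its parameter is $\rho_j=2(j+1)q^j\varepsilon$. For small $\varepsilon_0$,
$$\max_j\rho_j\le\kappa/40,\qquad\sum_j\rho_j^2\le C\varepsilon^2.$$
The errors $e_j=\eta-h_j\in F$ satisfy $e_J=\eta$ and $e_{j-1}=\Phi_j^\mu(e_j)$, where
$$\Phi_j^\mu(e)=T_j^\mu(e)-P\xi_j(\mu+e),\qquad T_j^\mu(e)=e-P\psi_{\tau_j}(\mu+e).$$

**Step 1: contraction.** Let $\mathcal B_j$ be the centered ball in $F$ of radius $R_j=\tau_j\sqrt{\alpha m/2}$. For $e,\tilde e\in\mathcal B_j$,
$$T_j^\mu(e)-T_j^\mu(\tilde e)=(I-PDP)(e-\tilde e),$$
where $D$ is diagonal with entries in $[0,1]$. These entries are at least $1/2$ outside
$$E=S\cup G^c\cup\{i:|e_i|>\tau_j\}\cup\{i:|\tilde e_i|>\tau_j\}.$$
We have $|E|\le(c_0+\varepsilon+\alpha)m\le2\alpha m$. By (2), the eigenvalues of $PDP$ on $F$ lie in $[\kappa/4,1]$. So $T_j^\mu$ is $(1-\kappa/4)$-Lipschitz on $\mathcal B_j$, and (7) gives
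$$\|\Phi_j^\mu(e)-\Phi_j^\mu(\tilde e)\|_{L^2}\le(1-\kappa/8)\|e-\tilde e\|.\tag{9}$$
The same statements hold with $\mu$ replaced by $0$.

Boundedness of $\Psi$ and (7) also give
$$\|T_j^\mu(e)-T_j^0(e)\|\le7\tau_j\sqrt s\le\kappa R_j/16,\qquad\|\Phi_j^\mu(e)-\Phi_j^0(e)\|_{L^2}\le8\tau_j\sqrt s.\tag{10}$$

**Step 2: localization.** Let $\Pi_j$ be the Euclidean projection onto $\mathcal B_j$, which is odd and 1-Lipschitz. Using the same $v_j$, define two auxiliary chains:
$$\bar e_J=\eta,\quad\bar e_{j-1}=\Pi_{j-1}\Phi_j^\mu(\bar e_j);\qquad\quad z_J=0,\quad z_{j-1}=\Pi_{j-1}\Phi_j^0(z_j).$$
Note that $\eta\in\mathcal B_J$, because $\alpha m/2\ge1$.

Since $T_j^0(0)=0$, Step 1 gives $\|T_j^\mu(\bar e_j)\|\le(1-3\kappa/16)R_j$. As $R_{j-1}=qR_j$, the projection changes $\Phi_j^\mu(\bar e_j)$ only if $\|P\xi_j(\mu+\bar e_j)\|>\kappa R_j/8$. The vector $v_j$ is independent of $\bar e_j$, so (6) bounds the probability of this event by $C\rho_j^2$. Hence
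$$\Pr(\bar e_0\ne e_0)\le C\varepsilon^2.\tag{11}$$

**Step 3: comparison with the chain without signals.** Put $d_j=\|\bar e_j-z_j\|_{L^2}$. Then $d_J\le\tau_J$, and by (9) and (10),
$$d_{j-1}\le(1-\kappa/8)d_j+8\tau_j\sqrt s.$$
Downward induction gives $d_j\le(128/\kappa)\tau_j\sqrt s$. In particular,
$$d_0\le C\varepsilon^2a\sqrt s.\tag{12}$$

**Step 4: variance of the chains.** Let $g_0$ be 1-Lipschitz, and define $g_j(e)=\mathbb E\,g_{j-1}(\Pi_{j-1}\Phi_j^\mu(e))$ on $\mathcal B_j$. By (9), $g_j$ is $(1-\kappa/8)^j$-Lipschitz. The sequence $g_j(\bar e_j)$, $j=J,\dots,0$, is a martingale. Apply (8), given $\bar e_j$, to the function $y\mapsto g_{j-1}(\Pi_{j-1}(\bar e_j-y))$. This yields
$$\operatorname{var}g_0(\bar e_0)\le125L\sum_{j\ge1}\sigma_j^2(1-\kappa/8)^{2(j-1)}\le CL.\tag{13}$$
The same bound holds for $z_0$.

Reversing the signs of all the $v_j$ reverses the sign of $z_0$, so $z_0$ is symmetrically distributed. Its $i$th coordinate equals $(Pz_0)_i$, a $\sqrt{P_{ii}}$-Lipschitz function of $z_0$. By Lemma 1,
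$$\mathbb Ez_{0,i}^2\le CLP_{ii}\le C\delta\qquad(i\in G).\tag{14}$$

**Step 5: bias.** Let
$$\bar U=\frac{\hat\psi_{\tau_*,2}(\mu+\bar e_0+2v_0)}{\tau_*\Psi_\infty},\qquad b=\mathbb E\bar U,\qquad b^\circ=\frac{\mathbb E\psi_{\tau_*}(\mu+z_0)}{\tau_*\Psi_\infty}.$$
By (12), $\|b-b^\circ\|\le d_0/\tau_*\le C\varepsilon\sqrt s$. By symmetry of $z_0$, $b_i^\circ=0$ for $i\notin S\cap G$. For $i\in S\cap G$, (14) gives
$$|b_i^\circ-\operatorname{sgn}\mu_i|\le\mathbb E|z_{0,i}|/\tau_*+4\tau_*/a\le C\varepsilon.$$
Since $(1-\varepsilon)s\le|S\cap G|\le s$, it follows that
$$\big|\|b\|^2-s\big|\le C\varepsilon s.\tag{15}$$

**Step 6: variance of the cross product.** Let $\Gamma=\operatorname{cov}\bar U$, and decompose $\operatorname{var}(w'\bar U)$ by conditioning on $\bar e_0$. Bound the conditional variance by (6), with $\rho=2\varepsilon^2$, and the variance of the conditional mean by (13). This gives $\|\Gamma\|\le CL/\tau_*^2$.

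The function $(e^{2t^2}-1)/t$ increases for $t>0$, so
$$|\hat\psi_{\tau_*,2}(y)_i-\psi_{\tau_*}(y)_i|\le\tau_*(e^{2/\tau_*^2}-1).$$
Thus $|\bar U_i|\le e^{2/\tau_*^2}$. For the two independent runs,
$$\operatorname{var}(\bar U_1'\bar U_2)=\operatorname{tr}\Gamma^2+2b'\Gamma b\le2\|\Gamma\|\,\mathbb E\|\bar U\|^2\le CLm\,e^{5/\tau_*^2}.$$
Now $\tau_*^{-2}=\varepsilon^6\ln(1+N)$, $Lm\le Cs^2N^{-1/2}$, and $\ln(1+N)\ge\varepsilon^{-8}$. The variance is therefore at most $Cs^2N^{-1/4}\le C\varepsilon^2s^2$.

With (15), this gives $\mathbb E|\bar U_1'\bar U_2-s|\le C\varepsilon s$. By (11), $m\hat\pi_2=\bar U_1'\bar U_2$ except with probability $C\varepsilon^2$. ∎

### A.5 Proof of Uniform Consistency (Theorem 4)

If $\varepsilon>\varepsilon_0$, the bound is trivial. Otherwise, the failure of (3) contributes at most $21\varepsilon$ to the risk, so fix $\ell$ satisfying (3).

By Theorem 2, $|\hat\pi_1-\pi|\le c_0/4$ except with probability $C\varepsilon$. On this event, $\hat\pi_1$ is selected only if $\pi\ge c_0/4$, and $\hat\pi_2$ only if $\pi\le c_0$. The loss of $\tilde\pi$ on this event is therefore at most
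$$\frac4{c_0}\min\{1,|\hat\pi_1-\pi|\}+1_{\{\pi\le c_0\}}\min\{1,|\hat\pi_2/\pi-1|\}.$$
By Theorems 2 and 3, its expectation is at most $C\varepsilon$.

Finally, the conditional median satisfies $\Pr(|\hat\pi/\pi-1|>u)\le2\Pr(|\tilde\pi/\pi-1|>u)$. Integrate over $u\in(0,1)$. ∎

### A.6 Proof of the Lower Bounds (Theorem 5)

In each case we give two priors that put mass tending to one on $\Theta_m$. Under them, $\pi$ is asymptotically equivalent to two deterministic sequences whose ratio stays away from one. A uniformly consistent estimator would distinguish the priors. So it suffices to keep the total variation distance between the two laws of $Z$ bounded away from one.

The moment matching follows Cai and Low (2011), Wu and Yang (2019), and Carpentier and Verzelen (2019). For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm and $\nu_y$ its translate by $y$. Let $\Delta_y$ be the point mass at $y$.

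**Lemma 4.** *Let $a,\varsigma\in(0,1]$, let $n\ge n_0:=\lceil1024/\varsigma^2\rceil$ be an integer, and put $B=\varsigma\sqrt n/2$ and $V=\exp(64a\sqrt n/\varsigma)$. There is a signed measure $\nu$ on $\{2a\le|x|\le B/2\}$ such that $\Delta_0-\nu$ annihilates polynomials of degree at most $2n$, and*
$$\|\nu\|\le V,\qquad\|\nu-\nu_y\|\le V|y|/a.$$
*If $\phi$ is the $N(0,\varsigma^2)$ density, then every signed measure $D$ on $[-B,B]$ that annihilates these polynomials satisfies*
$$\Big(\int|D*\phi|\Big)^2\le\int\frac{(D*\phi)^2}\phi\le\|D\|^2e^{-2n}.\tag{16}$$

*Proof.* Note that $B\ge16$. Let $g$ be a polynomial of degree at most $2n$ with $|g|\le1$ on $\mathcal K=\{2a\le|x|\le B/4\}$. Its even part is a polynomial of degree at most $n$ in $x^2$. The extremal property of Chebyshev polynomials on $[4a^2,B^2/16]$ gives
$$|g(0)|\le\Big(\frac{B/4+2a}{B/4-2a}\Big)^n\le e^{32an/B}=V.$$
By the Hahn–Banach and Riesz theorems, $g\mapsto g(0)$ is represented by a measure on $\mathcal K$ of norm at most $V$.

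Let $\nu$ be the average of its dilations by factors uniform on $[1,2]$. Then $\nu$ represents the same functional. It is a signed mixture, of total absolute weight at most $V$, of uniform laws on intervals of length at least $2a$. This gives the translation bound.

The first inequality in (16) is Cauchy–Schwarz. For the second,
$$\int\frac{(D*\phi)^2}\phi=\iint e^{xy/\varsigma^2}\,dD(x)\,dD(y)\le\|D\|^2\sum_{j>2n}\frac{(n/4)^j}{j!}.$$
The last sum is at most $\sum_{j>2n}(e/8)^j\le e^{-2n}$. ∎

**Part (a).** Pass to a subsequence on which $W$ is bounded and $s_0/\Lambda$ is either bounded or divergent.

*Bounded case.* Let $\Sigma$ have one block $(I+\mathbf 1\mathbf 1')/2$ of size $d=\min(\lfloor\Lambda\rfloor,s_0)$, and be the identity elsewhere. Let $\mu$ have $s_0$ nonzero entries, all equal to $a$ and outside the block. Let $\tilde\mu$ add $a$ on the block. The squared Mahalanobis distance is $2a^2d/(1+d)\le2$, while $d/s_0$ is bounded away from zero. These two points suffice.

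*Divergent case.* Take $M=\lfloor m/d\rfloor$ such blocks of size $d=\lfloor\Lambda\rfloor$. The remaining coordinates are independent with mean zero. Take the means constant on blocks. Then $Z$ can be generated from the $M$ block means observed with independent $N(0,1/2)$ errors.

Apply Lemma 4 with $\varsigma^2=1/2$ and $n=n_0+\lceil\ln(1+N)\rceil$. Since $W$ is bounded, so is $V$. With $p=3s_0/(2m)$, draw the block means independently from either
$$Q_0=(1-p)\Delta_0+p\frac{|\nu|}{\|\nu\|}\qquad\text{or}\qquad Q_1=Q_0+\frac p{8V}(\Delta_0-\nu).$$
Both are probability measures. Their masses away from zero are $p$ and $p\{1-1/(8V)\}$. Since $Mp\to\infty$ and $Md/m\to1$, the proportions concentrate at these values, and $s\in[s_0,2s_0]$ with probability tending to one.

By (16) and $Q_0*\phi\ge\phi/2$,
$$M\chi^2(Q_1*\phi,\ Q_0*\phi)\le Mp^2e^{-2n}\le5Ne^{-2n}\le5e^{-2n_0}.$$
The total variation distance between the product laws is therefore below $1/2$.

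For the second assertion, let $\Sigma_m\succeq\varsigma^2I$ with $\varsigma\in(0,1]$ fixed. Then $Z$ can be generated from an observation of $N(\mu,\varsigma^2I)$. Repeat both cases with $\Lambda=d=1$ and this $\varsigma$. In the bounded case, the squared Mahalanobis distance is at most $\varsigma^{-2}$.

**Setup for parts (b) and (c).** Choose $\alpha/2<\alpha_2<\alpha_1<\alpha$, with $\alpha_1+\alpha_2>\beta$ in part (b). Partition the coordinates into $S_1,S_2,S_3$, where $|S_j|=\lfloor\alpha_jm\rfloor$ for $j=1,2$. Let $b$ equal $1$ on $S_1\cup S_2$ and $\rho\in[0,1]$ on $S_3$. Put
$$\Sigma=bb'/2+\operatorname{diag}(1-b_i^2/2).$$
Then $(I+bb')/2\preceq\Sigma\preceq I+bb'/2$. In particular, $b'\Sigma^{-1}b\le2$.

**Part (b).** Take $\rho=0$. For large $m$, Lemma 2 applies with a fixed $\kappa>0$. The means $\mathbf 1_{S_1}$ and $-\mathbf 1_{S_2}$ differ by $b$, so their Mahalanobis distance is bounded. Their proportions tend to $\alpha_1$ and $\alpha_2$.

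**Part (c).** Take $\rho^2=2\kappa_m/(1-2\alpha)$, with $m$ large enough that $\rho\le1$. For $|E|\le2\alpha m$ we have
$$\|b_{E^c}\|^2\ge(1-2\alpha)m\rho^2\ge2\kappa_m\|b\|^2,$$
so Lemma 2 applies.

Use Lemma 4 with $\varsigma^2=1/2$ and $n=\lceil2\ln m\rceil$. Choose $a=a_m\to0$ with $a\sqrt n\to\infty$ so slowly that $V\rho\to0$. Put $y=a\rho$ and $\vartheta=\nu-\nu_y$. The positive and negative parts of $\vartheta$ have a common mass $z\le V\rho/2\to0$. Define
$$Q_0=\frac{\Delta_0+\vartheta^-}{1+z},\qquad\tilde Q_1=\frac{\Delta_y+\vartheta^+}{1+z},$$
and let $Q_1$ be the translate of $\tilde Q_1$ by $-y$. Both $Q_0$ and $Q_1$ give mass $1-o(1)$ to zero, and their remaining mass lies in $\{|x|\ge a\}$.

Under the first prior, the means are $a$ on $S_1$, zero on $S_2$, and i.i.d. $Q_0$ on $S_3$. Under the second, they are zero on $S_1$, $-a$ on $S_2$, and i.i.d. $Q_1$ on $S_3$. The proportions tend in probability to $\alpha_1$ and $\alpha_2$.

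Translating the second prior by $ab$ changes the law of $Z$ by $O(a)$ in total variation, because $b'\Sigma^{-1}b\le2$. After this translation, the priors differ only in having $Q_0$ or $\tilde Q_1$ on $S_3$. The difference
$$Q_0-\tilde Q_1=\frac{(\Delta_0-\nu)-(\Delta_0-\nu)_y}{1+z}$$
is supported in $[-B,B]$, has norm at most $2$, and annihilates polynomials of degree at most $2n$. Since $\Sigma\succeq I/2$, (16) bounds the remaining total variation distance by $me^{-n}\to0$. ∎
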